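# Bounding the Cost of Exact Outlier Mining in Any Metric Space by Nearly Equilateral Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object is an *outlier* if fewer than $k$ objects of the dataset lie within distance $r$ of it. A generic algorithm must find all outliers from mutual distances alone. The usual guarantees for such algorithms require the data to be covered by few balls, either globally or at every scale.

This paper shows that a weaker condition suffices. Let $F(w)$ be the size of the largest set of objects whose mutual distances exceed $r$ and lie in one interval of length $w$. We give a generic algorithm that never errs. In expectation it performs $\tilde O(nkF)$ distance computations and $\tilde O(n/b+nkF/(mb^2))$ I/Os, where $F=F(O(r\log^2 n))$, $n$ is the number of objects, $b$ the page size, and $m$ the number of memory pages. The number $F$ can be polylogarithmic even when the covering number and the doubling constant are polynomial in $n$.

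We also prove three lower bounds for error-free algorithms with $k\ge2$.

- *Every* space containing such a set of size $f\le n/(2k)$ requires $\Omega(nf)$ distance computations, if distances may be misreported by $w/2$. Our algorithm tolerates such errors. For $w\ge r$, the two bounds therefore match up to a factor $\tilde O(k)$ and a polylogarithmic change of width.
- The factor $k$ cannot be dropped in general.
- A change of width is unavoidable. Datasets with $F(cr)=O(\log^2n)$ can require $\Omega(n)\cdot2^{\Omega(\sqrt{\log n}/c)}$ exact distance computations, for $c$ from 1 up to order $\sqrt{\log n}$.

**Keywords:** Outlier, Metric Data, I/O Complexity, Intrinsic Dimension

## 1. INTRODUCTION

Outlier mining looks for objects that resemble too few others. In the formulation of Knorr and Ng [12], resemblance is measured by a distance, so one definition serves points, strings, images and time series. An algorithm that uses nothing but distances is equally general.

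Tao, Xiao and Zhou [18] asked whether such an algorithm can achieve I/O cost linear in the size of the database. They showed that it can when a memory-resident sample covers almost all the data with small balls. Work on metric search replaces this global covering by covering at every scale, that is, by bounded doubling dimension [9, 13]. Both conditions are sufficient, but they leave open what makes a space hard.

One hard situation is easy to describe. Suppose that all objects are equally far apart, except for some hidden duplicates. Comparing two objects then reveals almost nothing about other pairs, and the duplicates must be found by trial. We prove that approximate versions of this situation account for the cost of outlier mining in every metric space, within the margins stated in Section 1.2.

### 1.1 Problem Formulation

Let $R$ be a set of $n$ objects from a metric space $(X,d)$. Different objects may occupy the same point. The user supplies $r>0$ and an integer $k\le n$.

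DEFINITION 1. *Two objects are **neighbors** if their distance is at most $r$. Every object is its own neighbor. An **outlier** has fewer than $k$ neighbors.*

DEFINITION 2. *A set is **$w$-flat** if no two of its members are neighbors and all distances between distinct members lie in one interval of length $w$. The **flat number** $F(w)$ is the largest size of a $w$-flat subset of $R$. We define $F_X(w)$ likewise for $X$, so that $F(w)\le F_X(w)$.*

A *distance computation* on objects $u,v$ tells us correctly whether they are neighbors. It also returns a value $\tilde d(u,v)=\tilde d(v,u)$ within $\eta$ of $d(u,v)$. The bound $\eta\ge0$ is known, and the values are fixed in advance. The setting of [18] is $\eta=0$. Positive $\eta$ models distances of limited precision.

Algorithms learn about objects only through distance computations. They may be randomized, but their output must always be correct, and costs are expectations. An algorithm is *generic* if it is correct in every metric space.

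A disk page holds $b$ objects, each with $O(1)$ attached words. Memory holds $m$ pages, with $m$ at least a suitable constant. Objects are indivisible and must be in memory to be compared. Temporary files are allowed, and the initial order is arbitrary. We assume that $n$ is sufficiently large. The notation $\tilde O$ hides only powers of $\log n$.

### 1.2 Contributions and Paper Organization

Our main contribution is a generic algorithm, PEEL. With $F=F(O((r+\eta)\log^2n))$, it uses

$$\tilde O(nkF)\ \text{distance computations and}\quad \tilde O\Big(\frac nb+\frac{nkF}{mb^2}\Big)\ \text{I/Os} \tag{1}$$

(Theorem 1). It need not know $F$. The bounds depend on neither the number of outliers nor the ratio of the largest to the smallest distance. In particular, the I/O cost is nearly linear once memory holds $kF$ objects.

The second contribution is a converse for each individual space (Theorem 2). Let $\mathrm{cost}_X$ be the worst-case number of distance computations of the best algorithm designed for $X$. For $2\le k\le n/4$ and any $X$ with two points that are not neighbors,

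$$\Omega\big(n\cdot\min\{F_X(2\eta),\,n/k\}\big)\ \le\ \mathrm{cost}_X\ \le\ \tilde O\big(nk\cdot F_X(O((r+\eta)\log^2n))\big). \tag{2}$$

The two sides differ in the factor $k$ and in the width. Our third contribution shows that neither difference can be eliminated for generic algorithms, even with exact distances. The product $kF$ is optimal up to logarithmic factors (Theorem 3). For polylogarithmic $k$, a polylogarithmic flat number at width $O(r\log n\log\log n)$ guarantees cost $\tilde O(n)$. At width $r\cdot o(\sqrt{\log n}/\log\log n)$ it does not (Theorem 4).

Section 2 shows where covering arguments fail. Section 3 establishes the facts behind PEEL, and Section 4 presents it. Section 5 discusses earlier work. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. PITFALLS OF COVERING

Draw $n/k$ random binary strings of length $D$. Around each, place a cluster of $k$ objects whose Hamming diameter is at most $r$. (Removing one member from a cluster would make the others outliers.) If $D$ is a large enough multiple of $r+\log n$, then with high probability objects from different clusters are at least $D/4$ apart. The standard guarantees are all weak on this dataset when $k$ is small.

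- **Nested loop** on a randomly ordered file [4] must find all $k$ neighbors of every object. For $k\ge2$, it makes $\Theta(n^2)$ distance computations.
- **The memory bound** of [18, Corollary 1] counts $s$ sampled centroids plus the objects they fail to capture. The centroids capture at most $sk$ objects, so the bound is at least $n/k$.
- **The doubling constant** is $(n/k)^{\Omega(1)}$. One ball of radius $D$ contains the data, whereas $n/k$ balls of radius $D/16$ are needed to cover it.

In contrast, Lemma 3 below gives $F(w)\le2D+4$ whenever $D\ge64w^2$ and $D\geq 2$. Take $r$ and $k$ polylogarithmic in $n$, and $D$ a sufficiently large power of $\log n$. Then (1) gives $\tilde O(n)$ distance computations and $\tilde O(n/b)$ I/Os. The algorithm achieves this without knowing that the objects are strings.

## 3. RATIONALE OF OUR TECHNIQUE

A set may be hard to cover and still easy to split. To split it, we only need the distances from some pivot to vary. This section shows that, in the absence of large flat sets, most objects are at an unusual distance from many pivots.

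### 3.1 Basic Facts

We use the Caro–Wei inequality and its consequence, Turán's bound [2].

LEMMA 1. *Let a graph have $\nu$ vertices, average degree $\bar g$, and independence number $\alpha$. Let $g(v)$ be the degree of $v$. Then*

$$\alpha\ \ge\ \sum_v\frac1{g(v)+1}\ \ge\ \frac{\nu}{\bar g+1}.$$

Put $\delta=r+2\eta$. If $o$ and $o'$ are neighbors, the triangle inequality gives, for every object $p$,

$$|\tilde d(p,o)-\tilde d(p,o')|\le\delta. \tag{3}$$

Let $Y$ be a set of $\nu$ objects, and let $\gamma>0$. Assign each $p\in Y$ an arbitrary *level* $\mu(p)\ge\gamma+\delta$. We say that $p$ *exposes* $o$ if $|\tilde d(p,o)-\mu(p)|\ge\gamma$. An object exposes all its neighbors, because their reported distances are at most $\delta$.

LEMMA 2. *If $F(4\gamma+2\eta)\le t$ and $\nu\ge4t$, then at least half of the objects in $Y$ are each exposed by at least $\nu/(8t)$ members of $Y$.*

PROOF. Let $U$ consist of the objects exposed by fewer than $\nu/(8t)$ members. Join two objects of $U$ if either exposes the other. This graph has at most $|U|\nu/(8t)$ edges, so its average degree is at most $\nu/(4t)$. Since $\nu/(4t)\ge1$, Lemma 1 gives an independent set $S$ of size at least $2t|U|/\nu$.

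No two members of $S$ are neighbors. For distinct $u,v\in S$, the value $\tilde d(u,v)$ is within $\gamma$ of both $\mu(u)$ and $\mu(v)$. Hence the levels of $S$ lie in an interval of length $2\gamma$. The reported distances lie in an interval of length $4\gamma$, and the true distances in one of length $4\gamma+2\eta$.

Thus $S$ is flat and $|S|\le t$. It follows that $|U|\le\nu/2$. □

### 3.2 Flat Numbers of Familiar Spaces

The next lemma is a standard rank argument (see [1]). It also applies to Hamming distances, which are squared Euclidean distances between binary vectors.

LEMMA 3. *Suppose that the squared distances among $f$ points of $\mathbb R^D$ lie in $[\Delta,(1+\epsilon)\Delta]$, where $\Delta>0$ and $\epsilon^2\le1/(2D+4)$. Then $f\le2D+4$.*

PROOF. The symmetric matrix $A_{ij}=1-\|x_i-x_j\|^2/\Delta$ has rank at most $D+2$. Its diagonal entries equal 1, and its other entries have absolute value at most $\epsilon$. By Cauchy–Schwarz on the eigenvalues,

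$$f^2=(\mathrm{tr}A)^2\le(D+2)(f+f^2\epsilon^2)\le(D+2)f+f^2/2.\qquad\square$$

Let $P(\ell)$ be the largest size of a subset of $R$ that has diameter at most $\ell$ and contains no two neighbors. This quantity involves only distances up to $\ell$.

COROLLARY 1.

1. *If $R$ has doubling dimension $D$, then $F(w)\le(2+w/r)^{O(D)}$.*
2. *If $R$ lies in $D$-dimensional Euclidean or Hamming space, then $F(w)\le\max\{2D+4,\ P(O(w\sqrt D))\}$.*
3. *For a subset of $R$, let $M$ and $V$ be the mean and variance of the distance between two independent uniform members. If $M^2\le2IV$ for every subset, then $F(w)\le\max\{16I,\ P(w+4w\sqrt I)\}$.*

PROOF. Take a $w$-flat set of size $f\ge2$ with smallest distance $\Delta>r$.

Its largest distance is at most $(1+w/r)\Delta$. The usual packing bound for doubling metrics gives the first claim.

For the second, Lemma 3 applies if $\Delta\ge3w\sqrt{2D+4}$. Otherwise the diameter is $O(w\sqrt D)$.

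For the third, we may assume $\Delta\ge4w\sqrt I$. We have $M\ge\Delta/2$ and $V\le w^2+\Delta^2/f$. Therefore $1/(8I)\le w^2/\Delta^2+1/f\le1/(16I)+1/f$. □

The ratio $M^2/(2V)$ is the intrinsic dimensionality of Chávez et al. [7]. Parts 2 and 3 say that, outside the short range measured by $P$, the flat number depends only linearly on the dimension.

## 4. THE PEEL TECHNIQUE

PEEL performs a sequence of *trials*. A trial partitions $R$ into *cells* and counts neighbors within each cell. It also identifies *safe* objects, whose neighbors are guaranteed to share their cell. For a safe object, the count within its cell decides whether it is an outlier.

The user may choose a parameter $\beta\in[1,\frac12\ln n]$, with default $\beta=1$. Each trial has a guess $t$ for the flat number, and uses

$$L=\lceil\log_{3/2}n\rceil,\qquad s=\lceil80\,t\ln n\rceil,\qquad J=\Big\lceil\frac{4L\ln(s+1)}{\beta}\Big\rceil,\qquad\gamma=2J\delta.$$

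We call the guess *adequate* if $F(5\gamma)\le t$. Note that $5\gamma\ge4\gamma+2\eta$.

### 4.1 Splitting a Cell

Initially $R$ is the only cell, and every object is safe. A cell is *final* if it has at most $s$ objects or is a *ball cell*, as defined below. A trial has $L$ rounds. In each round, every non-final cell $Y$ is split as follows. All samples are uniform and drawn with replacement.

1. Sample a list $Z$ from $Y$, whose length is the least odd integer that is at least $72\ln n$. For $p\in Y$, let $\mathrm{med}(p)$ be the median of $\tilde d(p,z)$ over $z\in Z$. Define $\mu(p)=\max\{\mathrm{med}(p),\gamma+\delta\}$. These values are computed only for the pivots chosen next.
2. Sample pivots $p_1,\dots,p_s$ from $Y$. Choose $j$ uniformly from $\{1,\dots,J\}$, and set $\tau=(2j-1)\delta$.
3. For $o\in Y$, put $e_i(o)=\tilde d(p_i,o)-\mu(p_i)$. The first pivot with $|e_i(o)|>\tau$ *captures* $o$. The label of $o$ is then $i$ together with the sign of $e_i(o)$. Uncaptured objects have label 0.
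4. Objects with the same label form a new cell. The cell with label $(i,-)$ is a ball cell if $\mu(p_i)>\mathrm{med}(p_i)$.
5. Mark $o$ unsafe if $\tau-\delta<|e_i(o)|\le\tau+\delta$ for some pivot up to and including the one that captures it. If $o$ is uncaptured, check all the pivots.

LEMMA 4. *If the guess is adequate, then with probability at least $1-n^{-2}$, no cell after round $L$ contains more than $s$ pairwise non-neighbors.*

PROOF. Consider a split of a cell with $\nu>s$ objects.

By Hoeffding's inequality, except with probability $2\nu n^{-4}$, every $p\in Y$ has at most $2\nu/3$ objects strictly on each side of $\mathrm{med}(p)$. A cell with label $(i,+)$ lies above $\mathrm{med}(p_i)$. A non-ball cell with label $(i,-)$ lies below it. Both therefore have at most $2\nu/3$ objects.

Since $\tau<\gamma$, an object exposed by some pivot is captured. By Lemma 2, at least half of $Y$ consists of objects that remain uncaptured with probability at most $(1-1/(8t))^s\le n^{-4}$ each. Except with probability $\nu n^{-4}$, the cell with label 0 thus has at most $\nu/2$ objects.

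The cells split in one round are disjoint. The total failure probability is therefore at most $3Ln^{-3}\le n^{-2}$. If there is no failure, all cells are final after $L$ rounds.

It remains to consider a ball cell. Its members satisfy $\tilde d(p_i,o)<\gamma+\delta-\tau\le\gamma$, so its diameter is at most $2\gamma+2\eta\le5\gamma$. Any set of pairwise non-neighbors in it is $5\gamma$-flat, and has size at most $t\le s$. □

### 4.2 Safe Objects

An object faces up to $s$ pivots in each split. The next lemma shows that its risk grows only with $\ln s$. The argument follows the random partitions of [6, 8].

LEMMA 5. *For every guess $t$, a safe object shares its cell with all its neighbors. Each object is safe after round $L$ with probability at least $e^{-\beta}$.*

PROOF. Suppose $o$ stays safe in a split, and let $o'$ be a neighbor in the same cell. Every checked pivot that does not capture $o$ has $|e_i(o)|\le\tau-\delta$. By (3), it does not capture $o'$ either. If some pivot captures $o$, it has $|e_i(o)|>\tau+\delta$, and it captures $o'$ with the same sign. The first claim follows by induction on the rounds.

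For the second claim, fix $o$, its current cell $Y$, and the list $Z$. For $0\le j\le J$, let $x_j$ be the fraction of $p\in Y$ with $|\tilde d(p,o)-\mu(p)|>2j\delta$.

Given $j$, the object is marked exactly when some pivot has deviation above $2(j-1)\delta$, and the first such pivot has deviation at most $2j\delta$. This is impossible if $x_{j-1}=0$. Otherwise its probability is

$$\big(1-(1-x_{j-1})^s\big)\frac{x_{j-1}-x_j}{x_{j-1}}\ \le\ \frac{2(x_{j-1}-x_j)}{x_{j-1}+1/s}\ \le\ 2\ln\frac{x_{j-1}+1/s}{x_j+1/s}.$$

The first inequality uses $1-(1-x)^s\le\min\{1,sx\}\le2sx/(1+sx)$. The second uses $1-y\le\ln(1/y)$.

The right-hand sides telescope over $j$ to at most $2\ln(s+1)$. Hence, whatever happened earlier, this split marks $o$ with probability at most

$$\frac{2\ln(s+1)}J\le\frac\beta{2L}\le\frac12.$$

The probability of staying safe in every round is at least $(1-\beta/(2L))^L\ge e^{-\beta}$. □

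### 4.3 Counting within Cells

After round $L$, we permute each cell randomly and run nested loop in stages $i=0,1,\dots$. In stage $i$, every object with fewer than $k$ neighbors found so far is compared with the objects at positions in $(2^{i-1},2^i]$ of its cell.

The trial is abandoned if this would take more than $8kns$ distance computations over all cells. Otherwise the trial *settles* every safe object: it is an outlier exactly when its count is below $k$. By Lemma 5, these decisions are always correct.

LEMMA 6. *A trial with an adequate guess settles any given object with probability at least $e^{-\beta}/4$.*

PROOF. Fix a partition that satisfies the conclusion of Lemma 4. Consider an object with $g$ neighbors, itself included, in a cell of size $\nu$. Let $\pi$ be the position of its $k$-th neighbor, with $\pi=\nu$ if $g<k$. In both cases,

$$\mathbf E\,\pi\le\frac{k(\nu+1)}{g+1}\le\frac{2k\nu}g.$$

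The object accounts for at most $2\pi$ computations. By Lemma 1, the sum of $1/g$ over the cell is at most $s$. The expected total over all cells is thus at most $4kns$. By Markov's inequality, the trial is abandoned with probability at most $1/2$.

By Lemmas 4 and 5, the object is settled with probability at least $(e^{-\beta}-n^{-2})/2\ge e^{-\beta}/4$. □

### 4.4 Total Cost

LEMMA 7. *For every guess $t$, a trial uses $\tilde O(nkt)$ distance computations and $\tilde O(n/b+nkt/(mb^2))$ I/Os.*

PROOF. Splitting a cell of size $\nu$ takes $\nu s+s|Z|=O(\nu s)$ computations, since $|Z|\le s<\nu$. All rounds together take $O(nsL)$. Counting takes at most $8kns$.

For the I/O bound, store the cells consecutively in one file. Cells that occupy at most a small constant fraction of memory are processed internally while this file is scanned. Every other cell has size $\nu=\Omega(b)$.

To split such a cell, fetch the samples by sorting their indices and scanning the cell. Obtain the medians by computing and sorting $s|Z|=O(\nu\log n)$ values. Obtain the labels and marks by block nested loop between the cell and the ordered pivot list. Finally, sort the cell by label. These steps take $\tilde O(\nu/b)+O(\nu s/(mb^2))$ I/Os.

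Permuting a cell randomly takes $\tilde O(\nu/b)$ I/Os [17]. A counting stage that compares $x$ remaining objects with $y$ positions takes $O(\nu/b+xy/(mb^2))$ I/Os by block nested loop. There are $O(\log n)$ stages per cell, and the products $xy$ sum to at most $8kns$. □

PEEL tries the guesses $t=1,2,4,\dots$, running $\lceil16e^\beta\ln n\rceil$ independent trials for each. After each trial, it sorts the decisions by object identifier and merges them with the earlier ones. It stops when all objects are settled.

THEOREM 1. *PEEL always returns exactly the outliers. There is an absolute constant $C$ such that, for every integer $t\ge1$ satisfying*

$$F\Big(\frac{C(r+\eta)\log n\cdot\log(t\log n)}{\beta}\Big)\le t,$$

*it uses in expectation $\tilde O(e^\beta nkt)$ distance computations and $\tilde O\big(e^\beta(n/b+nkt/(mb^2))\big)$ I/Os. The algorithm is not given $t$.*

PROOF. Correctness was shown in Section 4.3. Once the guess reaches $n$, the initial cell is final and counting cannot exceed its budget. So PEEL stops by then, and we may assume $t\le n$.

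For a suitable $C$, the least power of two that is at least $t$ is an adequate guess. By Lemma 6, its trials leave some object unsettled with probability at most $n\cdot n^{-4}$. By Lemma 7, the guesses up to this one stay within the stated bounds. All later guesses together cost at most $\tilde O(n)$ times those bounds, and are reached with probability at most $n^{-3}$. □

Taking $\beta=1$ and $t=F(2C(r+\eta)\log^2n)$ yields (1). For polylogarithmic $t$, the width in Theorem 1 is only $O((r+\eta)\log n\log\log n)$. Choosing $\beta=\rho\ln n$, for a constant $\rho\le1/2$, reduces it to $O((r+\eta)\log\log n)$ at an extra cost factor $n^\rho$.

## 5. RELATED WORK

Bay and Schwabacher [4] analyzed nested loop on randomly ordered data. SNIF [18], DOLPHIN [3] and disk-aware discord discovery [19] reduce the I/O cost by keeping selected objects in memory during a few scans. PEEL instead redistributes the data, so it needs no memory-resident summary of the whole dataset. It does not dominate SNIF. When $k$ is a fixed fraction of $n$, our bound on distance computations is quadratic, whereas SNIF can dismiss a tight cluster at once.

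The closest worst-case guarantees come from doubling metrics [5, 9, 13], where the cost is polynomial in the doubling constant. Mo, Song and Ding [15] assume bounded doubling dimension for the inliers in DBSCAN, whose core points are our non-outliers.

Krauthgamer and Lee [13] showed that doubling dimension characterizes efficient black-box nearest neighbor search for approximation factors below $7/5$. They also showed that this characterization fails for coarse approximations. Their queries may be arbitrary extensions of the metric. Ours are the data objects themselves, and Section 2 shows that doubling dimension then greatly overestimates the cost. The effect of concentrated distances on pivot-based and tree indexes is studied in [7, 16]. The lower bounds below do not restrict the index structure.

Several ingredients of PEEL are borrowed.

- Splitting by distance to a pivot, with special treatment of objects near the boundary, appears in Yianilos [20] and in Jacox and Samet [11].
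- The alternative between a useful cut and concentration is modeled on Indyk's search structure for $\ell_\infty$ [10].
- Random thresholds with a random pivot order come from Calinescu, Karloff and Rabani [6], and the logarithmic analysis from [6, 8].
- Repeating a partition until every object has been well inside a cell follows Mendel and Naor [14].

What we add is the control of the number of pivots by flat sets (Lemma 2), the resulting exact algorithm, and the lower bounds showing how closely flat sets describe the cost. We are not aware of an earlier bound of the form (2), or of an analogue of Theorem 4.

## 6. LOWER BOUNDS

We count distinct compared pairs. Reading a page brings at most $mb^2$ new pairs together in memory. A lower bound of $q$ computations therefore implies $q/(mb^2)$ I/Os.

Each proof involves finitely many inputs. We may thus fix the coins of the algorithm, treat it as deterministic and correct, and average over the coins afterwards.

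### 6.1 Every Flat Set Is an Obstacle

THEOREM 2. *Suppose that $X$ contains a $2\eta$-flat set of $f\ge2$ points, $k\ge2$, and $n\ge2kf$. Consider any algorithm that is correct on all datasets from $X$ and all admissible $\tilde d$. On some such input, it needs at least $nf/8$ distance computations and $\Omega(n/b+nf/(mb^2))$ I/Os in expectation.*

PROOF. Report all distances between distinct points of the flat set as the midpoint of their interval. Report 0 for coinciding objects. Reserve one point, and put $k$ fixed objects on each of the other $f-1$. Place each of the remaining objects, at least $n/2$ in number, independently and uniformly on those $f-1$ points. There are no outliers.

Fix all placements except that of one random object $v$. Consider the run in which $v$ occupies the reserved point, and is therefore an outlier. Moving $v$ to another point $y$ leaves this run unchanged until $v$ is compared with an object at $y$. Such a comparison must occur, because the correct outputs differ.

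Order the $f-1$ points by the time of that comparison. If $v$ occupies the $i$-th point, it takes part in at least $i$ comparisons. The average of $i$ is $f/2$. Each comparison involves two objects, so the expected total is at least $nf/8$. Every random object must also be read, which gives the term $n/b$. □

Together with Theorem 1, this proves (2).

### 6.2 The Factor k

THEOREM 3. *Let $\eta=0$, $k\ge2$ and $4\ln n\le f\le n/k$, with $f$ an integer. Every generic algorithm needs $\Omega(nkf/\log n)$ expected distance computations on some dataset with $F(w)\le f$ for all $w$.*

PROOF. Independently give each pair distance $r$ with probability $p=4\ln n/f$, and distance $2r$ otherwise. This is a metric.

The probability that some $f+1$ objects are pairwise non-neighbors is at most $(ne^{-pf/2})^{f+1}=o(1)$. Each object expects at least $3k\ln n$ neighbors. By Chernoff's bound, there are no outliers with probability $1-o(1)$.

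An algorithm cannot declare an object a non-outlier before seeing $k-1$ of its distances equal $r$, because all unexamined distances could be $2r$. It must therefore receive the answer $r$ at least $n(k-1)/2$ times.

Each new comparison gives this answer with probability $p$. By Markov's inequality, $n(k-1)/(8p)$ comparisons suffice with probability at most $1/4$. So with probability $3/4-o(1)$, the dataset has the required flat numbers and the algorithm exceeds that many comparisons. □

### 6.3 The Width

By (3), a pivot rules out a pair of neighbors whenever their distances to it differ by more than $r$, given exact distances. One might therefore expect $F(O(r))$ to govern the cost. This is false.

THEOREM 4. *Let $\eta=0$, $k=2$, $n=2^{D+1}$ with $D$ sufficiently large, and $1\le c\le\sqrt D/400$. Every generic algorithm needs*

$$\Omega(n)\cdot2^{\Omega(\sqrt{\log n}/c)}$$

*expected distance computations on some dataset and radius $r$ with $F(cr)=O(\log^2n)$.*

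In our construction, a pivot helps an object find its neighbor only if it is fairly close to that object. Such a pivot can be shared by few candidate pairs.

Let $w=\sqrt D/100$. Let $h\ge2$ be the largest even integer not exceeding $\sqrt D/(200c)$, and put $r=2h$. Then $cr\le w$. For $x\in\{0,1\}^D$, let $N(x)$ be the set of strings at Hamming distance exactly $h$ from $x$. Its size is $K=\binom Dh\ge2^h$.

Every object has a *position* and an *owner*, both in $\{0,1\}^D$. There are two objects at each position $x$:

- an *anchor*, whose owner is $x$;
- a *seeker*, whose owner is drawn independently and uniformly from $N(x)$.

Each unordered pair of distinct owners receives an independent fair bit. Write $H(u,v)$ for the Hamming distance between the positions of $u$ and $v$. For $u\ne v$, define

$$d(u,v)=\begin{cases}r&\text{if their owners are equal,}\\ D+H(u,v)&\text{if their owners' bit is 0,}\\ D+\max\{H(u,v),D/10\}&\text{if their owners' bit is 1.}\end{cases}$$

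Distances between objects with different owners lie in $[D,2D]$. Two objects with the same owner have positions at most $2h=r$ apart, so their distances to any third object differ by at most $r$. Hence $d$ is a metric. No seeker is an outlier, since it is a neighbor of the anchor with its owner.

LEMMA 8. *With probability at least $11/12$, we have $F(w)=O(D^2)$.*

PROOF. Fix the owners. The members of a $w$-flat set $S$ have distinct owners. Call a pair *close* if $H<D/10-w$.

The two possible distances of a close pair are $1.1D$ and a value below $1.1D-w$. If the interval of $S$ contains $1.1D$, all close pairs of $S$ have bit 1. Otherwise they all have bit 0.

A pair that is not close has $H\ge D/20$ and $d-D\in[H,H+w]$. Consider a subset of $S$ without close pairs. Its Hamming distances are at least $D/20$ and lie in an interval of length $2w$. Lemma 3 applies with $\epsilon=40w/D=0.4/\sqrt D$, so the subset has at most $\alpha=2D+4$ members.

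Now let $|S|=\alpha(2D+7)$. By Lemma 1, the graph of close pairs in $S$ has average degree at least $2D+6$, and hence at least $|S|(D+3)$ edges. Closeness does not depend on the bits. The probability that some set of this size has distinct owners and that many close pairs, all with the same bit, is at most

$$n^{|S|}\cdot2\cdot2^{-|S|(D+3)}=2\cdot4^{-|S|}\le1/12.$$

Subsets of flat sets are flat, so larger flat sets are excluded as well. □

Call a comparison *short* if the two positions are less than $D/10$ apart. Only the answers to short comparisons can depend on the bits.

Let $v$ be a seeker at $x$, and let $y\in N(x)$. A run *tests* the pair $(v,y)$ as soon as one of the following holds.

1. The seeker $v$ has been compared with another object whose owner is $y$.
2. The run has made short comparisons $\{v,p\}$ and $\{u,p'\}$, where $u$ has owner $y$, the objects $p$ and $p'$ have the same owner, and none of $u,p,p'$ is $v$.

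This definition does not refer to the owner of $v$.

LEMMA 9. *A run with $q$ comparisons tests at most $6qK\,2^{-h/2}$ pairs.*

PROOF. At most $2q\le2qK2^{-h/2}$ pairs are tested in the first way.

For the second way, fix the common owner $z$ of $p$ and $p'$. Consider all objects that had a short comparison with an object owned by $z$. Let $A_z$ be the set of positions of the seekers among them, and let $B_z$ be the set of owners of all of them. Then

$$\sum_z(|A_z|+|B_z|)\le4q.$$

Every string in $A_z\cup B_z$ is within $D/10+2h\le D/8$ of $z$. Each pair tested through $z$ corresponds to a pair in $A_z\times B_z$ at Hamming distance $h$. Charge it to the endpoint farther from $z$, breaking ties arbitrarily.

Suppose that flipping $h$ coordinates of such an endpoint does not increase its distance from $z$. Then at least $h/2$ of the flips occur among the at most $D/8$ coordinates where it differs from $z$. The fraction of choices with this property is at most

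$$\binom h{h/2}8^{-h/2}\le2^{-h/2}.$$

Each member of $A_z$ or $B_z$ is thus charged at most $K2^{-h/2}$ times. Summing over $z$ gives at most $4qK2^{-h/2}$ pairs. □

LEMMA 10. *For each seeker $v$, a generic algorithm tests at least $K/2$ pairs $(v,y)$ in expectation.*

PROOF. Fix the owners of all other objects. Let $W_y$ be the random dataset in which $v$ has owner $y$. Let $W_*$ be the one in which $v$ has a new owner $*$, with fresh bits. The dataset $W_*$ is also a metric, and $v$ is an outlier in it.

Consider a sequence of comparisons and answers that does not test $(v,y)$. It never compares $v$ with an object owned by $y$. Its short comparisons involving $v$ use the bits of pairs $\{*,z\}$ in $W_*$, and the bits of the corresponding pairs $\{y,z\}$ in $W_y$. No comparison without $v$ uses any of the latter bits, since that would be a test of the second kind. The sequence therefore has the same probability in $W_*$ and $W_y$.

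The correct outputs for these two datasets differ, so the algorithm cannot stop after such a sequence. It follows that in $W_*$ it tests all $K$ pairs $(v,y)$.

Let $\mathrm{rank}(y)$ be the number of these pairs tested no later than $(v,y)$. In every run on $W_*$, the ranks average at least $K/2$. The comparison that first tests $(v,y)$ is chosen before its answer is seen. So $\mathrm{rank}(y)$ has the same distribution in $W_y$ as in $W_*$. Averaging over the uniformly chosen owner $y$ proves the lemma. □

PROOF OF THEOREM 4. The number of tested pairs is at most $2^DK$. By Lemma 10, its mean is at least half of that. It is therefore at least $2^DK/4$ with probability at least $1/3$. In this event, Lemma 9 gives

$$q\ge\frac{n\,2^{h/2}}{48}.$$

With probability at least $1/3-1/12=1/4$, this inequality and the conclusion of Lemma 8 both hold. Hence some dataset with $F(cr)\le F(w)=O(D^2)$ has expected cost at least $n2^{h/2}/192$. Finally, $h=\Theta(\sqrt D/c)$. □

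## 7. CONCLUSIONS AND FUTURE WORK

We have bounded the cost of exact outlier mining from both sides by the size of nearly equilateral sets. A single generic algorithm achieves nearly linear I/O whenever memory holds $k$ times the flat number at width $O((r+\eta)\log^2n)$. For $k\ge2$, a flat set at the precision of the distances forces a proportional cost even on algorithms designed for the space.

The characterization is not exact, and two gaps remain. The first concerns the width. For polylogarithmic flat numbers at width $cr$, Theorem 1 has overhead $2^{O(\log n\log\log n/c)}$, apart from logarithmic factors, while Theorem 4 forces $2^{\Omega(\sqrt{\log n}/c)}$. The second concerns $k$. Theorem 3 justifies that factor in the worst case over all spaces, but we have not determined the dependence on $k$ for each individual space. We have also made no attempt to optimize the constants of PEEL or to evaluate it experimentally.
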